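# Closed-Loop Stability of Sparse One-Step-Ahead Control of Opinion Networks: A Maximum Principle and Its Sharp Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the sparse one-step-ahead game of Gentil and Bhaya, each external player selects a few agents of an opinion network and moves them by one shared amount. We determine when repeated equilibrium play keeps opinions bounded on every time-varying DeGroot or Friedkin–Johnsen network, for every choice of equilibria. It always does for one or two players. For arbitrarily many players with budgets at most $r\ge3$ and effort penalty $\gamma$, it does if and only if

$$\gamma\ \ge\ \frac{(r-2)\bigl(\sqrt{9r^2-20r+12}-r\bigr)}{4r-6}.$$

Below this threshold, players with identical goals can make a suitable network diverge at any positive susceptibility. Three players suffice when budgets are large relative to the penalty and susceptibility is close to one. The critical susceptibility over all $M$-player games is $M^{-(1/2+o(1))M}$. In contrast, potential-minimizing equilibria keep opinions bounded in every game if all susceptibilities are below one.

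We also characterize single-player tracking on networks with positive self-weights and with nonzero weights bounded away from zero. An invariant goal is tracked uniformly exponentially if and only if every agent is reachable, over windows of bounded length, from a target or stubborn agent.

## 1. Introduction

The DeGroot [1] and Friedkin–Johnsen (FJ) [2] models update opinions by convex combinations, so their trajectories are bounded however the network varies. Additive external influence removes this guarantee. A one-step-ahead controller reduces a Euclidean error, whereas the network is nonexpansive in the maximum norm, and alternating the two operations can be unstable.

Gentil and Bhaya [3] introduced sparse one-step-ahead optimal control (OSAOC), in which each player chooses a support and a scalar action at every step. They showed that best responses are found by sorting and that the stage game is an exact potential game in the sense of [4]. They left two dynamical questions open. The first is whether the competitive closed loop is stable, or even bounded. The second is whether single-player tracking follows from graph structure. Their tracking theorems require either a small-gain inequality or contraction along the realized trajectory.

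We answer both questions, starting from one observation: an optimal support never contains an agent whom the action carries too far past the goal. This overshoot bound yields a maximum principle, and equilibria that nearly attain it show where the principle fails.

The closest earlier stability analysis is [5], where influence directions are fixed and the closed loop is affine. It gives a spectral condition for stability at sufficiently large, network-dependent penalties, and an unstable example with a nonbinary direction. Greedy sparse stabilization with one controller is studied in [6], and stability certificates for receding-horizon games with continuous decisions in [7]. Our use of extreme values and joint connectivity follows the consensus literature [8, 9]. Theorem 7 uses results of Alon and Vu [10] and of Ben-Tal and Teboulle [11].

The contributions are as follows.

1. **A graph characterization of tracking.** Under a standard assumption on the weights, joint reachability is necessary and sufficient for one player to track an invariant goal uniformly exponentially (Theorem 1). A stronger condition suffices for several agreeing players, either in the regimes of item 2 or under potential minimization (Theorem 4).

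2. **A competitive maximum principle.** All equilibrium trajectories are bounded if there are at most two players, or if each penalty is at least an explicit threshold $\gamma^*(r)$. Goals, target sets and network switching are arbitrary (Theorem 2).

3. **Sharpness.** Neither the threshold nor the number two can be improved (Theorems 5 and 6). With unrestricted budgets and penalties, the critical susceptibility for $M$ players is $M^{-(1/2+o(1))M}$ (Theorem 7).

4. **The role of equilibrium selection.** If every susceptibility is below one, potential-minimizing equilibria give bounded trajectories in every game (Theorem 3).

Section 2 derives the overshoot bound. Sections 3, 4 and 5 treat single-player tracking, competitive stability and divergence.

## 2. Sparse One-Step-Ahead Optimal Control

### 2.1. Model and Equilibria

Throughout, $\|\cdot\|$ is the maximum norm. There are $n$ agents and $M$ players, with dynamics

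$$z(k)=\Lambda W(k)x(k)+(I-\Lambda)s,\qquad x(k+1)=z(k)+\sum_{m=1}^M b_m(k)u_m(k).\tag{1}$$

Each $W(k)$ is row-stochastic, $s$ is the vector of innate opinions, and $\Lambda=\operatorname{diag}(\lambda_i)$ contains the susceptibilities $\lambda_i\in[0,1]$. Agent $i$ is *stubborn* if $\lambda_i<1$. The DeGroot model is the case $\Lambda=I$.

A *game* assigns to each player a nonempty target set $\mathcal T_m$, a budget $r_m\ge1$ and a penalty $\gamma_m>0$. Given the free response $z$ and goals $g_m\in\mathbb R^n$, player $m$ chooses $u_m\in\mathbb R$ and a support $S_m\subseteq\mathcal T_m$ with $|S_m|\le r_m$. The vector $b_m$ is the indicator of $S_m$. With $B=[b_1\cdots b_M]$, the *outcome* is $y=z+Bu$, and player $m$ pays

$$J_m=\sum_{i\in\mathcal T_m}(y_i-g_{m,i})^2+\gamma_mu_m^2 .$$

Put $G=\max_m\|g_m\|$ and $\Gamma=\operatorname{diag}(\gamma_m)$. Agent $i$ is *actuated* if $i\in S_m$ for some $m$ with $u_m\ne0$.

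As in [3], a pure Nash equilibrium is called an instantaneous best-response equilibrium (IBRE). It is *strict* if every player's best response is unique. A *closed-loop trajectory* is any solution of (1) that uses an IBRE at every step.

We recall two facts from [3]. First, let $c=g_m-z-\sum_{l\ne m}b_lu_l$ be the residual of player $m$. A pair $(S,u)$ is a best response exactly when $S$ maximizes $V$ and $u$ is the corresponding optimal action, where

$$u=\frac{\sum_{i\in S}c_i}{|S|+\gamma_m},\qquad V(S)=\frac{\bigl(\sum_{i\in S}c_i\bigr)^2}{|S|+\gamma_m}=(|S|+\gamma_m)u^2.\tag{2}$$

On $S_m$ we have $y_i-g_{m,i}=u_m-c_i$. The formula for the action is therefore equivalent to the *balance equation*

$$\gamma_mu_m=-\sum_{i\in S_m}(y_i-g_{m,i}).\tag{3}$$

Second, the function

$$\mathcal P=\|z+Bu\|_2^2-2\sum_m u_mb_m^\top g_m+u^\top\Gamma u\tag{4}$$

is an exact potential and attains its minimum. Its global minimizers are IBREs, which we call *potential-minimizing*.

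The following properties hold both for IBREs and for potential-minimizing IBREs.

- **(P1)** Adding one vector to $z$ and to all goals preserves equilibria. So does multiplying $z$, the goals and $u$ by one nonzero real number.
- **(P2)** $\|u\|_1\le C_0(\|z\|+G)$, where $C_0$ depends only on the game. Indeed, (3) is a linear system with matrix $B^\top B+\Gamma\succ0$, and there are finitely many $B$.
- **(P3)** A limit of equilibria, with convergent $z$ and goals, is an equilibrium of the same kind. This follows from continuity of $J_m$ and $\mathcal P$.

### 2.2. How Far Can an Optimal Support Overshoot?

For $t>1$, define

$$\kappa(t)=\sqrt{t(t-1)}-(t-1)=\Bigl(1+\sqrt{t/(t-1)}\Bigr)^{-1}.$$

This function is increasing and takes values in $(0,\tfrac12)$.

**Lemma 1 (Overshoot bound).** *If $(S_m,u_m)$ is a best response, $u_m\ne0$ and $i\in S_m$, then*

$$\operatorname{sign}(u_m)\,(y_i-g_{m,i})\le\kappa(|S_m|+\gamma_m)\,|u_m|<\tfrac12|u_m|.\tag{5}$$

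*Proof.* By symmetry assume $u_m>0$, and put $t=|S_m|+\gamma_m$. By (2), the inequality $V(S_m\setminus\{i\})\le V(S_m)$ reads

$$\frac{(tu_m-c_i)^2}{t-1}\le tu_m^2 .$$

Hence $tu_m-c_i\le u_m\sqrt{t(t-1)}$, which is $u_m-c_i\le\kappa(t)u_m$. ∎

**Corollary 1 (Agentwise improvement).** *If $M=1$, every actuated agent satisfies $|y_i-g_{1,i}|<|z_i-g_{1,i}|$.*

*Proof.* For $u_1>0$, (5) gives $c_i>u_1/2$, so $|u_1-c_i|<c_i$. The other sign is symmetric. ∎

## 3. Tracking over Time-Varying Opinion Networks

Fix a reference profile $g$ and let $e(k)=x(k)-g$. Define

$$\eta(k)=\Lambda W(k)g+(I-\Lambda)s-g,\qquad d=\sup_k\|\eta(k)\|+\max_m\|g_m-g\|.$$

Thus $d=0$ means that all players share a goal that is invariant under the free dynamics. By (P1), $e(k+1)$ is an equilibrium outcome for the free response $\Lambda W(k)e(k)+\eta(k)$ and the goals $g_m-g$.

We seek $C\ge1$ and $\beta\in(0,1)$ such that, for all initial times, initial states and trajectories,

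$$\|e(k)\|\le C\beta^{k-k_0}\|e(k_0)\|+Cd,\qquad k\ge k_0.\tag{6}$$

**Assumption 1 (Weights).** There is $w>0$ such that all diagonal entries and all nonzero entries of every $W(k)$ are at least $w$.

This assumption is used only for tracking.

A nonempty set $H$ of agents is *isolated* on a time window if it contains no stubborn agent and, throughout the window, $W_{ij}(k)=0$ for $i\in H$ and $j\notin H$. We use two graph conditions.

- **(G1)** For some $L$, every set isolated on $L$ consecutive steps meets $\mathcal T_1$.
- **(G2)** For some $L$, every set isolated on $L$ consecutive steps contains some $\mathcal T_m$.

Condition (G1) says that, in the union of the influence graphs over any $L$ consecutive steps, each agent is reachable from a target or stubborn agent. Condition (G2) holds, for example, if these unions are strongly connected.

### 3.1. Reduction to Trajectories of Constant Norm

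Fix the game, $\Lambda$, and one of the two kinds of equilibria. Let $\mathcal W$ consist of all matrix sequences that satisfy Assumption 1 and a chosen graph condition, with given $w$ and $L$. This family is shift-invariant. It is compact under entrywise convergence, because Assumption 1 makes zero patterns locally constant.

An *unforced trajectory* is a closed-loop trajectory $(e(k))_{k\ge0}$ with $s=0$, zero goals and a matrix sequence in $\mathcal W$. By (P2), (P3) and diagonal extraction, any uniformly bounded sequence of unforced trajectories has a subsequence that converges, together with its actions, to an unforced trajectory. The next lemma is a standard argument from compactness and homogeneity.

**Lemma 2 (Tracking criterion).** *Suppose the norm is nonincreasing along every unforced trajectory, and no unforced trajectory has constant norm one. Then (6) holds for all sequences in $\mathcal W$, with common constants.*

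*Proof.* There is a $\tau$ such that $\|e(\tau)\|\le\|e(0)\|/4$ on every unforced trajectory. Otherwise, a limit of violating trajectories with $\|e(0)\|=1$ would have norm at least $1/4$ at all times. A limit of its time shifts would have constant positive norm, which is excluded after rescaling.

Now regard $\eta(k)$ and $g_m-g$ as arbitrary inputs. There is a $\delta>0$ such that $\|e(k)\|\le1$ and $d\le\delta$ imply $\|e(k+\tau)\|\le1/2$. Otherwise, take violating segments with $d\to0$. They are bounded by (P2), and their limit extends to an unforced trajectory that contradicts the choice of $\tau$.

Scaling gives

$$\|e(k+\tau)\|\le\tfrac12\max\{\|e(k)\|,\,d/\delta\}.$$

Iterating this inequality, and using (P2) at intermediate times, proves (6). ∎

### 3.2. A Necessary and Sufficient Condition for One Player

**Theorem 1 (Graph characterization of tracking).** *Let $M=1$ and let Assumption 1 hold. If (G1) holds, then (6) holds for every budget, penalty and tie-breaking rule. Conversely, if $d=0$ and (6) holds, then (G1) holds.*

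*Proof.* We drop the player index. Suppose that $d=0$ and (G1) fails. For every $L$, some set $H$ disjoint from $\mathcal T$ is isolated on a window $[k_0,k_0+L)$. Starting from $e(k_0)=\mathbf 1$ gives $e_i(k_0+L)=1$ on $H$. For large $L$, this contradicts (6).

Now assume (G1). By Corollary 1, the norm is nonincreasing along unforced trajectories. To apply Lemma 2, we use the following claim.

*Claim.* Suppose an unforced trajectory has $\max_ie_i(k)=p>0$ for all $k$, and no agent with $e_i(k+1)=p$ is actuated at time $k$. Then, for all large $k$,

$$u(k)\ge p/\sqrt{(1+\gamma)(r+\gamma)}.$$

To prove it, let $H(k)=\{i:e_i(k)=p\}$. We have $z_i(k)\le p$. Equality requires that $\lambda_i=1$ and that every $j$ with $W_{ij}(k)>0$, including $i$ itself, lie in $H(k)$. Therefore

$$H(k+1)\subseteq\{i:z_i(k)=p\}\subseteq H(k).\tag{7}$$

For all large $k$, these three sets equal one fixed nonempty set $H$, which is isolated on all late windows. By (G1), $H$ contains a target agent $j$. Comparing the optimal support $S$ with $\{j\}$ gives

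$$(r+\gamma)u(k)^2\ge V(S)\ge p^2/(1+\gamma).$$

Suppose $u(k)<0$, so that $\sum_{i\in S}z_i(k)>0$. Then $S$ meets $H$, since otherwise exchanging any member of $S$ for $j$ would increase $V$. But agents of $H$ are not actuated. Hence $u(k)>0$, and the claim follows.

Suppose now that an unforced trajectory has constant norm one. By Corollary 1, agents with $|e_i(k+1)|=1$ are not actuated. As in (7), the sets $\{i:e_i(k)=1\}$ and $\{i:e_i(k)=-1\}$ are nonincreasing. One of them is therefore always nonempty, and by symmetry we take it to be the first. The claim gives $u(k)\ge u_0>0$ for all large $k$.

Put $q(k)=-\min_ie_i(k)$. For large $k$, (2) shows that some $z_i(k)<-u_0$, so $q(k)>u_0$. Also

$$e(k+1)\ge z(k)\ge-q(k)\mathbf 1 .$$

Thus $q(k)$ eventually decreases to a limit $q\ge u_0$. A limit of time shifts is an unforced trajectory $\tilde e$ with $\min_i\tilde e_i(k)=-q$ and $\tilde u(k)\ge u_0$ for all $k$. Its actuated agents end at level at least $-q+u_0$. The claim therefore applies to $-\tilde e$ and gives $\tilde u(k)<0$ for large $k$, a contradiction. ∎

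**Remark 1 (Self-weights cannot be omitted).** Take two DeGroot agents with $W_{11}=W_{21}=1$, $\mathcal T=\{1,2\}$, $r=1$ and goal zero. Their residuals always tie. If ties are resolved in favor of agent 2, agent 1 never moves, although (G1) holds.

## 4. Stability of the Competitive Closed Loop

### 4.1. The Critical Penalty

Set $\gamma^*(1)=\gamma^*(2)=0$ and

$$\gamma^*(r)=\frac{(r-2)\bigl(\sqrt{9r^2-20r+12}-r\bigr)}{4r-6},\qquad r\ge3.$$

For example, $\gamma^*(3)\approx0.457$ and $\gamma^*(4)\approx0.944$.

**Lemma 3 (Meaning of the threshold).** *For $r\ge3$ and $\gamma>0$, the numbers $\gamma-(r-2)\kappa(r+\gamma)$ and $\gamma-\gamma^*(r)$ have the same sign.*

*Proof.* Put $\xi=\gamma/(r-2)$ and $t=r+\gamma$. The sign of $\xi-\kappa(t)$ is that of

$$(\xi+t-1)^2-t(t-1)=(2r-3)\xi^2+r\xi-(r-1).$$

This quadratic is negative at zero, and its only positive root is $\gamma^*(r)/(r-2)$. ∎

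It follows that $\gamma^*$ is nondecreasing and that $\gamma^*(r)<(r-2)/2$ for $r\ge3$. Our stability condition is

$$M\le2\qquad\text{or}\qquad\gamma_m\ge\gamma^*(r_m)\ \text{ for every }m.\tag{S}$$

### 4.2. The Maximum Principle

With several players, large opposing actions can nearly cancel at one agent, so the proof of Corollary 1 no longer applies. Under (S), this cannot happen at an extreme agent unless the norm decreases.

**Lemma 4 (Extreme agents are not actuated).** *Assume (S) and zero goals. If an IBRE satisfies $Y:=\|y\|\ge\|z\|$ and $Y>0$, then no agent in $E=\{i:|y_i|=Y\}$ is actuated. In particular, every IBRE with zero goals satisfies $\|y\|\le\|z\|$.*

*Proof.* Let $v=Bu=y-z$. Then $\|v\|\le2Y$, and

$$\sum_{m:\,i\in S_m}y_iu_m=y_iv_i\ge0\qquad(i\in E).\tag{8}$$

Call player $m$ *outward* if $y_iu_m>0$ for some $i\in S_m\cap E$. If no player is outward, every summand in (8) vanishes, as required. It remains to exclude outward players.

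*At most two players.* If $M=1$, set $S_2=\varnothing$. By symmetry, suppose $u_1>0$ and $y_i=Y$ for some $i\in S_1$. Lemma 1 gives $u_1>2Y$. Since $\|v\|\le2Y$, it follows that $S_1\subseteq S_2$ and $u_2<0$. By (3),

$$\sum_{j\in S_1}y_j<0<\sum_{j\in S_2}y_j .$$

Thus some $j\in S_2\setminus S_1$ has $0<y_j=z_j+u_2$, which gives $u_2>-Y$. Then $u_1+u_2>Y$, so $y_j>0$ throughout $S_1$. This contradicts the first displayed inequality.

*Penalties at or above the threshold.* Let $m$ be outward and put $\ell=|S_m|$. By (5) and (3),

$$Y\le\kappa(\ell+\gamma_m)|u_m|,\qquad \gamma_m|u_m|=-\operatorname{sign}(u_m)\sum_{j\in S_m}y_j\le(\ell-2)Y.\tag{9}$$

Hence $r_m\ge\ell\ge3$, and Lemma 3 gives

$$\gamma_m\le(\ell-2)\kappa(\ell+\gamma_m)\le(r_m-2)\kappa(r_m+\gamma_m)\le\gamma_m .$$

So equality holds in (9), which forces $S_m\subseteq E$. Now consider

$$\sum_{i\in E}y_iv_i=\sum_m u_m\sum_{i\in S_m\cap E}y_i .$$

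By (3), each outward player contributes $-\gamma_mu_m^2<0$ to the right side. Every other player contributes at most zero. This contradicts (8). ∎

**Theorem 2 (Maximum principle and boundedness).** *Under (S), there is a constant $K$, depending only on the game, such that every IBRE satisfies*

$$\|y\|\le\max\{\|z\|,\,KG\}.\tag{10}$$

*Consequently, for arbitrary goals, susceptibilities and row-stochastic $W(k)$, every closed-loop trajectory satisfies*

$$\|x(k)\|\le\max\{\|x(0)\|,\,\|s\|,\,KG\},\qquad k\ge0.$$

*If $M\le2$, one may take $K=3+4\max_m r_m/\gamma_m$. If $\gamma_m>\gamma^*(r_m)$ for every $m$, one may take*

$$K=\max_m\frac{1+r_m/(2\gamma_m)}{1-\sigma_m},\qquad \sigma_m=\frac{\max\{r_m-2,0\}\,\kappa(r_m+\gamma_m)}{\gamma_m}<1 .$$

*Proof.* Suppose $Y=\|y\|>\|z\|$. By symmetry, let $y_i=Y$. Some player, say player 1, has $i\in S_1$ and $u_1>0$. With $\ell=|S_1|$, Lemma 1 gives

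$$Y-G\le\kappa(\ell+\gamma_1)u_1<u_1/2.\tag{11}$$

*Penalties strictly above the threshold.* By (3), $\gamma_1u_1\le\ell G+(\ell-2)Y$. Substituting into (11) yields

$$Y-G\le \frac{r_1G}{2\gamma_1}+\sigma_1Y,$$

and hence $Y\le KG$.

*At most two players.* We may assume $Y>3G$. If $M=1$, set $S_2=\varnothing$. For $j\in S_1\setminus S_2$, (11) gives $y_j=z_j+u_1>Y-2G>G$. The balance equation of player 1 therefore implies

$$\sum_{j\in S_1\cap S_2}(y_j-g_{1,j})<0.\tag{12}$$

In particular, some $j\in S_1\cap S_2$ has $y_j<G$. For this agent,

$$-u_2=z_j+u_1-y_j>Y-3G .$$

Every agent in $S_2\setminus S_1$ then has $y_j=z_j+u_2<3G$. The balance equation of player 2 and (12) give

$$\gamma_2(Y-3G)<\sum_{j\in S_2}(y_j-g_{2,j})\le2G|S_1\cap S_2|+4G|S_2\setminus S_1|\le4r_2G .$$

Again $Y\le KG$.

*The general case of (S).* If no $K$ works, scaling produces a sequence of IBREs with $\|y\|=1>\|z\|$ and $G\to0$. Pass to a convergent subsequence on which the supports, the agent $i$ and the player in (11) are fixed. The limit is an IBRE with zero goals and $y_i=\|y\|=1\ge\|z\|$. By (11), that player acts on $i$ with an action of at least $2$. This contradicts Lemma 4.

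Finally, $\|z(k)\|\le\max\{\|x(k)\|,\|s\|\}$, so the trajectory bound follows from (10) by induction. ∎

**Remark 2 (One sequential sweep).** A sequential best-response sweep started from zero actions is a composition of $M$ single-player steps. Each step satisfies (10). This protocol is therefore bounded for every number of players and all penalties. Section 5 shows that exact equilibrium play need not be.

### 4.3. Potential-Minimizing Equilibria and Joint Tracking

**Theorem 3 (A stabilizing selection).** *In every game there is a constant $K'$ such that all potential-minimizing IBREs satisfy $\|y\|\le\|z\|+K'G$. With zero goals, they satisfy $|y_i|\le|z_i|$ for every $i$. If $\max_i\lambda_i<1$, every trajectory that uses these equilibria is bounded.*

*Proof.* Remove agent $i$ from all supports at once, keeping $u$ fixed. This cannot decrease (4), so

$$y_i^2\le z_i^2+2\sum_{m:\,i\in S_m}u_mg_{m,i}\le z_i^2+2C_0G(\|z\|+G).$$

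The first two statements follow, with $K'=\max\{C_0,\sqrt{2C_0}\}$. The last follows from

$$\|x(k+1)\|\le(\max_i\lambda_i)\|x(k)\|+\|s\|+K'G.\qquad∎$$

**Theorem 4 (Tracking with several players).** *Let Assumption 1 and (G2) hold. Suppose that either (S) holds or only potential-minimizing IBREs are used. Then (6) holds. In particular, a common invariant goal is tracked exponentially.*

*Proof.* By Lemma 4 and Theorem 3, the norm is nonincreasing along unforced trajectories. Suppose one has constant norm one, and let $H(k)=\{i:|e_i(k)|=1\}$.

The same two results show that $i\in H(k+1)$ implies $|z_i(k)|=1$. This requires that $\lambda_i=1$ and that every $j$ with $W_{ij}(k)>0$ lie in $H(k)$. So $H(k)$ decreases to a nonempty set $H$ that is isolated on all late windows. By (G2), $H$ contains some $\mathcal T_m$. Fix a late time.

Under (S), no agent of $\mathcal T_m$ is actuated. Thus player $m$ takes no action although its residual on $\mathcal T_m$ is nonzero. This contradicts (2).

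For a potential-minimizing IBRE, remove all of $\mathcal T_m$ from every support. Since $y_i^2=z_i^2$ on $\mathcal T_m$, the potential is unchanged, so the new profile is also an IBRE. In it, player $m$ has empty support and a nonzero residual on $\mathcal T_m$, again contradicting (2).

Lemma 2 completes the proof. ∎

## 5. Divergence under Equilibrium Play

A *divergent example at susceptibility $\lambda$* consists of a game and a network with

- zero goals, $s=0$ and $\Lambda=\lambda I$;
- a constant, entrywise positive, row-stochastic matrix $W$;
- a closed-loop trajectory $x(k)=\mu^kx(0)$, with $x(0)\ne0$ and $|\mu|>1$, along which the supports are constant and every IBRE is strict.

All players in such an example agree. For $\lambda<1$, the network would converge to their goal without them. Players who keep their supports whenever those supports remain part of an equilibrium will follow the divergent trajectory.

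### 5.1. From One-Step Amplification to Divergence

**Lemma 5 (Closing the loop).** *Let $y$ be the outcome of a strict IBRE at $z$, with zero goals. Let $\lambda\in(0,1]$ and $|\mu|>1$. If*

$$\min_jy_j<\mu z_i/\lambda<\max_jy_j\qquad\text{for every }i,$$

*then the game has a divergent example at susceptibility $\lambda$ with $x(k)=\mu^ky$.*

*Proof.* Each $\mu z_i/\lambda$ is a convex combination of the entries of $y$ with strictly positive weights. Use these weights as row $i$ of $W$, so that $\lambda Wy=\mu z$. At the state $\mu^ky$, the free response is $\mu^{k+1}z$. By scaling, the same supports give a strict IBRE with outcome $\mu^{k+1}y$. ∎

In each construction below we prescribe $y$, the supports and the actions, and then define $z=y-Bu$.

**Remark 3 (Support optimization is essential).** Freeze one player's support at the first three of four agents. Put $\varepsilon=1/(3+\gamma)$ and take $1<t<1+\varepsilon$. With goal zero, the free response $(1,-1,-1,-t)$ has outcome $(1+\varepsilon,-1+\varepsilon,-1+\varepsilon,-t)$. The construction in Lemma 5 applies with $\lambda=1$ and $\mu$ slightly below $-1$. With fixed supports, therefore, no penalty makes even one player safe on all networks.

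### 5.2. The Penalty Threshold Is Sharp

**Theorem 5 (Exact threshold).** *Let $r\ge3$, $\gamma>0$ and $\lambda\in(0,1]$. Consider all games with budgets at most $r$ and penalties equal to $\gamma$, on all networks with $\Lambda=\lambda I$. Every closed-loop trajectory in this class is bounded if and only if $\gamma\ge\gamma^*(r)$. If $\gamma<\gamma^*(r)$, the class contains divergent examples with any prescribed rate $\mu>1$.*

*Proof.* Sufficiency follows from Theorem 2. Suppose $\gamma<\gamma^*(r)$ and put $t=r+\gamma$. By Lemma 3, there is an irrational $\rho\in(0,1)$ such that

$$\alpha:=(r-1)\rho-1\quad\text{satisfies}\quad\gamma<\alpha\,\kappa(t).\tag{13}$$

Fix $0<\varepsilon<\lambda\rho/\mu$. Since $\alpha$ is positive and irrational, the numbers $Q-\alpha P$, with $P$ and $Q$ positive integers, are dense in $\mathbb R$. Choose positive integers such that

$$\Bigl|1+\frac{Q_0-\alpha P_0}{\gamma}\Bigr|\le\varepsilon,\qquad\Bigl|1+\frac{\alpha/\rho+Q_1-\alpha P_1}{\gamma}\Bigr|\le\varepsilon.\tag{14}$$

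Finally, choose $D\ge1$ with $\rho^D\bigl(1+\alpha/(\rho\gamma)\bigr)\le\varepsilon$.

*Construction.* The agents form a tree of depth $D$, and an agent at depth $j$ has outcome $(-\rho)^j$. To an agent $i$ of depth less than $D$ we attach two kinds of players.

- A *pusher* targets $i$ together with $r-1$ new children of $i$. Its action is $\alpha y_i/\gamma$.
- A *damper* targets only $i$. Its action is $-y_i/\gamma$.

The root has $P_0$ pushers and $Q_0$ dampers. Every other nonleaf agent has $P_1$ pushers and $Q_1$ dampers. Each player uses its whole target set, whose size is its budget.

*The profile is a strict IBRE.* A damper satisfies (3) with a nonzero action, so it strictly prefers its support to the empty one. The outcomes on a pusher's support sum to $y_i(1-(r-1)\rho)=-\alpha y_i$, so the pusher also satisfies (3).

To compare a pusher's supports, scale so that $y_i=1$. Its action is then $u=\alpha/\gamma$, and (13) gives $\kappa(t)u>1$. Its residual is $u-1>0$ at $i$ and $u+\rho$ at each child. Since $\ell^2/(\ell+\gamma)$ increases with $\ell$, the best proper subset consists of all $r-1$ children. Their residuals sum to $tu-(u-1)$, so this subset has value

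$$\frac{((t-1)u+1)^2}{t-1}<\frac{(t-1+\kappa(t))^2u^2}{t-1}=tu^2 .$$

The right side is the value of the full support, which is therefore uniquely optimal.

*The free response is small.* At the root, $|z_i/y_i|$ is the first expression in (14). Any other agent receives the additional action $-\alpha y_i/(\rho\gamma)$ from the pusher that created it. So $|z_i/y_i|$ is the second expression in (14) at the remaining nonleaf agents, and it equals $1+\alpha/(\rho\gamma)$ at the leaves. Hence $\|z\|\le\varepsilon$.

Since $\max_jy_j=1$, $\min_jy_j=-\rho$ and $\mu\varepsilon/\lambda<\rho$, Lemma 5 applies. ∎

### 5.3. Three Players Suffice

The tree uses many players. To use few, we need a test for optimality of a large support.

**Lemma 6 (Full-support criterion).** *Consider a player with goal zero, a target set $\mathcal T$ of size at least $31$, and budget at least $|\mathcal T|$. Suppose that it uses the full support with an action $u\ne0$ satisfying (3). Suppose also that all ratios $c_i/u=1-y_i/u$, for $i\in\mathcal T$, lie in $(0.6,3]$, and that at most one exceeds $1.1$. Then $(\mathcal T,u)$ is its unique best response.*

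*Proof.* Let $(S,u')$ be a best response and put $\ell=|S|\ge1$. By the Cauchy–Schwarz inequality,

$$31u^2<V(\mathcal T)\le V(S)\le\sum_{i\in S}c_i^2\le\bigl(9+1.21(\ell-1)\bigr)u^2 .$$

Thus $\ell\ge20$, and (2) gives $0<u'/u<1.1+1.9/\ell<1.2$. Any $j\in\mathcal T\setminus S$ would have $c_j/u>u'/(2u)$, and hence $(c_j-u')^2<c_j^2$. Adding $j$ while keeping $u'$ would lower the cost. So $S=\mathcal T$. ∎

**Theorem 6 (Three agreeing players can destabilize).** *For every $\gamma>0$, every integer $r\ge80\gamma+83$ and every $\lambda\in[0.99,1]$, there is a divergent example at susceptibility $\lambda$ with three players, penalties $\gamma$ and budgets at most $r$.*

*Proof.* Let $N=\lceil40(1+\gamma)\rceil$. Take agents $p$ and $q$, and three groups $C_1,C_2,C_3$ of $N$ agents each. Define

$$\mathcal T_1=\{p\}\cup C_1,\qquad\mathcal T_2=\mathcal T_1\cup C_2,\qquad\mathcal T_3=\mathcal T_1\cup C_3 .$$

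Each player has budget $|\mathcal T_m|\le2N+1\le r$ and uses its full target set. The actions are $u=(3,-1,-1)$. Put

$$\varepsilon_1=\frac{7/6+3\gamma}{N}<0.1,\qquad\varepsilon_2=\frac{4\gamma}{N}<0.1,$$

and prescribe the following values.

| Agents | $y_i$ | $(Bu)_i$ | $z_i$ |
|---|---|---|---|
| $p$ | $7/6$ | $1$ | $1/6$ |
| $C_1$ | $-\varepsilon_1$ | $1$ | $-1-\varepsilon_1$ |
| $C_2\cup C_3$ | $\varepsilon_2$ | $-1$ | $1+\varepsilon_2$ |
| $q$ | $-17/15$ | $0$ | $-17/15$ |

The outcomes sum to $-3\gamma$ on $\mathcal T_1$ and to $\gamma$ on each of $\mathcal T_2$ and $\mathcal T_3$, so (3) holds. The ratios in Lemma 6 are $11/18$ and $1+\varepsilon_1/3$ for player 1. For players 2 and 3, they are $13/6$ at $p$, and $1-\varepsilon_1$ or $1+\varepsilon_2$ elsewhere. The profile is therefore a strict IBRE.

Take $\mu=-1.02\lambda$, so that $|\mu|>1$. Every $\mu z_i/\lambda$ lies in $[-1.122,\,1.156]$, which is contained in $(-17/15,\,7/6)$. Lemma 5 applies. ∎

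Together with $\gamma^*(r)<(r-2)/2$, this shows that the penalty needed for universal boundedness is of order $r$ already for three players.

### 5.4. How Much Stubbornness Withstands $M$ Players?

Let $\bar\lambda(M)$ be the supremum of those $\lambda\in[0,1]$ for which every closed-loop trajectory of every $M$-player game is bounded whenever $\max_i\lambda_i\le\lambda$. The number of agents, the budgets and the penalties are unrestricted.

We use two published results.

- **Alon and Vu [10].** The largest absolute value of an entry of $A^{-1}$, over invertible $\nu\times\nu$ matrices $A$ with entries in $\{0,1\}$, is $\nu^{(1/2+o(1))\nu}$.
- **Ben-Tal and Teboulle [11].** The least-squares solution of a linear system of full column rank lies in the convex hull of the solutions of its nonsingular square subsystems.

**Theorem 7 (Critical susceptibility).** *We have $\bar\lambda(1)=\bar\lambda(2)=1$, $\bar\lambda(3)\le0.99$, and*

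$$\bar\lambda(M)=M^{-(1/2+o(1))M}\qquad(M\to\infty).$$

*Proof.* The statements for $M\le3$ follow from Theorems 2 and 6.

*Lower bound.* By (3), an equilibrium action is the sum of a term that is bounded independently of $z$ and the least-squares solution $u^0$ of

$$Bu=-z,\qquad\Gamma^{1/2}u=0 .$$

After its rows are rescaled, each nonsingular square subsystem has a $0/1$ matrix and a right side of norm at most $\|z\|$. Its determinant has absolute value at least one. Cramer's rule, Hadamard's inequality and [11] give $\|u^0\|\le M^{M/2}\|z\|$. Therefore

$$\|y\|\le\bigl(1+M^{1+M/2}\bigr)\|z\|+\text{const},$$

and $\bar\lambda(M)\ge(1+M^{1+M/2})^{-1}$.

*Upper bound.* By [10], there are an invertible $0/1$ matrix $A$ of order $M-6$ and a vector $u^\circ$ with

$$\|Au^\circ\|\le2,\qquad u^\circ_1=U=M^{(1/2+o(1))M},$$

all of whose entries are nonzero. To obtain $u^\circ$, take a suitable column of $\pm A^{-1}$, relabel coordinates, and perturb its zero entries.

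Extend $u^\circ$ to $u\in\mathbb R^M$ by adding six players. Players $a_1,a_2,a_3$ have action $-U/3$, players $h_1,h_2$ have action $U/3$, and player $f$ has action $-U$. Pad $A$ with six zero columns and append the indicator rows of

$$\{1,f\},\quad\{1,a_1,a_2,a_3\},\quad\{a_1,h_1\},\quad\{a_2,h_1\},\quad\{a_3,h_1\},\quad\{a_1,h_2\}.$$

Call the result $\hat A$. The new rows are orthogonal to $u$, so $\|\hat Au\|\le2$. A vector in the kernel of $\hat A$ vanishes on the old coordinates, and the six new equations then force it to vanish entirely. Thus $\hat A$ is invertible.

For each row of $\hat A$, create $N$ agents targeted by exactly the players in that row. Add an agent $p$ targeted by $1,a_1,a_2$ and an agent $p'$ targeted by $f,h_1,h_2$. Every player has penalty one and budget $|\mathcal T_m|$, and uses its full target set.

Prescribe $y_p=U/3$, $y_{p'}=-U/3$, and the outcome $\xi_j/N$ for the agents of row $j$. The balance equations form a linear system for $\xi$ with matrix $\hat A^\top$. They therefore have a solution, and it does not depend on $N$.

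Every target set has at least $N$ agents and contains at most one of $p,p'$. The ratios in Lemma 6 equal $2/3$ or $2$ at these two agents, and they tend to one elsewhere as $N\to\infty$. For large $N$, the profile is thus a strict IBRE.

Moreover, $z_p=z_{p'}=0$, and the agents of row $j$ have free response $\xi_j/N-(\hat Au)_j$. Hence $\|z\|\le3$ for large $N$. Lemma 5 with $\mu=2$ gives a divergent example whenever $18/U<\lambda\le1$. So $\bar\lambda(M)\le18/U$. ∎

## 6. Conclusion

Optimizing the support limits overshoot, and this gives sparse OSAOC a maximum principle that fixed-support control lacks. The principle holds for any two players, and for any number of players whose penalties are at least $\gamma^*(r)$. Both limits are sharp. Beyond them, strict equilibria among agreeing players can destabilize a network that would reach their goal on its own. When every agent is stubborn, minimizing the potential removes this failure.

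Several restrictions remain. For conflicting goals we prove bounds, not convergence. The divergent examples are worst-case constructions with chosen initial states and equilibria. The tracking constants come from compactness and are not explicit. The tracking theorems also need positive self-weights, so they do not cover the five-node benchmark of [3], although Theorem 2 does.

We have not determined the exact critical penalty for a fixed $M\ge3$, or a necessary and sufficient graph condition for several players. It also remains open whether potential-minimizing play with conflicting goals is bounded on every DeGroot network.
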